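# Exchanging OWL 2 QL TBoxes with Auxiliary Symbols

Claude

*Autonomous unpublished manuscript*

**Abstract.** In knowledge base exchange, a UCQ-representation is a target TBox that can stand in for a source TBox: together with the mapping, it gives the same answers to all unions of conjunctive queries on all consistent source data. For DL-Lite$_R$, the logic behind OWL 2 QL, Arenas, Botoeva, Calvanese and Ryzhikov showed that deciding its existence is NLogSpace-complete when both TBoxes stay within the signatures of the mapping. We determine what happens when both TBoxes may also use auxiliary symbols, which do not occur in the mapping, the data or the queries. Existence becomes 2ExpTime-complete, and the worst-case size of a smallest representation is $2^{\Theta(n)}$. If, in this setting, the target TBox must be sound for the source TBox but complete only for a designated part of it, existence is undecidable. All lower bounds hold for one fixed mapping and for source TBoxes without disjointness assertions.

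## 1 Introduction

Data exchange moves data from a source schema to a target schema as prescribed by a mapping. In *knowledge base exchange* [3], the source also holds implicit knowledge in a description logic TBox, and one would like this knowledge to remain implicit after the move. A target TBox that achieves this for all source data and all unions of conjunctive queries (UCQs) is a *UCQ-representation*.

Arenas, Botoeva, Calvanese and Ryzhikov [1, 2] proved that, in DL-Lite$_R$, recognizing a UCQ-representation and deciding whether one exists are both NLogSpace-complete. This is far below the cost of comparing two single knowledge bases with respect to queries, which is ExpTime-complete [5]. The reason is the quantification over all data: every piece of a canonical model can be supplied as an ABox and examined on its own.

This argument relies on the convention that the TBoxes use only symbols from the signatures of the mapping. However, further symbols are routine in DL-Lite$_R$. Even the OWL 2 QL axiom $A\sqsubseteq\exists R.B$ is expressed with a fresh role. We ask how far the result of [1] extends when such *auxiliary symbols* are admitted and the logic, the mappings and the queries are left unchanged.

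A candidate representation can still be checked in exponential time, so one might expect ExpTime for existence too. This is correct if only one of the TBoxes has auxiliary symbols. If both do, we show that existence is 2ExpTime-complete. We also introduce *partial* representations, which must be sound but have to reproduce only a designated part of the source TBox. With auxiliary symbols on both sides, their existence is undecidable.

Sections 2 and 3 fix the setting, and Section 4 summarizes the results and relates them to earlier work. Sections 5 and 6 treat exact and partial representations, and Section 7 concludes. Full proofs are in the appendices.

## 2 Preliminaries

A *basic role* is a role name or its inverse. A *basic concept* is a concept name or an expression $\exists R$ with $R$ a basic role. A DL-Lite$_R$ *TBox* [6] is a finite set of *positive inclusions* $E\sqsubseteq E'$ and *disjointness assertions* $E\sqsubseteq\neg E'$, where $E,E'$ are both basic concepts or both basic roles. An *ABox* is a finite set of assertions $B(a)$ and $R(a,b)$ about constants. A *knowledge base* (KB) is a pair $\langle\mathcal T,\mathcal A\rangle$ of a TBox and an ABox.

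We use the standard first-order semantics without the unique name assumption. A *signature* is a finite set of concept and role names. Size is the number of symbol occurrences.

### 2.1 Queries and certain answers

UCQs may mention constants. The set $\mathit{cert}(q,\mathcal K)$ consists of the tuples of constants that satisfy $q$ in every model of $\mathcal K$. In particular, it contains all tuples if $\mathcal K$ is inconsistent.

## 3 Exchanging TBoxes with Auxiliary Symbols

### 3.1 The framework

A *mapping* is a triple $\mathcal M=(\Sigma_1,\Sigma_2,\mathcal T_{12})$. Here $\Sigma_1,\Sigma_2$ are disjoint non-empty signatures, and every axiom of the TBox $\mathcal T_{12}$ has its left side over $\Sigma_1$ and its right side over $\Sigma_2$.

A *source TBox* is any TBox without symbols of $\Sigma_2$, and a *target TBox* is any TBox without symbols of $\Sigma_1$. Symbols outside $\Sigma_1\cup\Sigma_2$ are *auxiliary*.

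Fix $\mathcal M$ and a source TBox $\mathcal T_1$. Write $\mathcal T\le\mathcal T'$ if
$$\mathit{cert}(q,\langle\mathcal T\cup\mathcal T_{12},\mathcal A\rangle)\subseteq\mathit{cert}(q,\langle\mathcal T'\cup\mathcal T_{12},\mathcal A\rangle)$$
for every UCQ $q$ over $\Sigma_2$ and every ABox $\mathcal A$ over $\Sigma_1$ consistent with $\mathcal T_1$. A target TBox $\mathcal T_2$ is

- a *UCQ-representation* of $\mathcal T_1$ under $\mathcal M$ if $\mathcal T_1\le\mathcal T_2\le\mathcal T_1$;
- a *partial UCQ-representation* of $(\mathcal T_0,\mathcal T_1)$ under $\mathcal M$, where $\mathcal T_0\subseteq\mathcal T_1$, if $\mathcal T_0\le\mathcal T_2\le\mathcal T_1$.

Without auxiliary symbols, the first notion is that of [1], in the form used in the appendix of that paper.

**Example 3.1.** Let $\mathcal T_1=\{\mathit{Author}\sqsubseteq\exists\mathit{wrote}\}$, and let the mapping consist of
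$$\mathit{Author}\sqsubseteq\mathit{Writer},\quad \mathit{wrote}\sqsubseteq\mathit{made},\quad \exists\mathit{wrote}^-\sqsubseteq\mathit{Book},\quad \mathit{painted}\sqsubseteq\mathit{made}.$$
A representation has to say that every writer made a book. Over $\{\mathit{Writer},\mathit{Book},\mathit{made}\}$, this forces the range of $\mathit{made}$ into $\mathit{Book}$, which is unsound for the ABox $\{\mathit{painted}(a,b)\}$. With an auxiliary role $H$, the TBox $\{\mathit{Writer}\sqsubseteq\exists H,\ H\sqsubseteq\mathit{made},\ \exists H^-\sqsubseteq\mathit{Book}\}$ is a representation.

### 3.2 The decision problems

The *membership* problem asks, given $\mathcal M$, $\mathcal T_1$ and $\mathcal T_2$, whether $\mathcal T_2$ is a UCQ-representation of $\mathcal T_1$ under $\mathcal M$. The *non-emptiness* problem asks, given $\mathcal M$ and $\mathcal T_1$, whether such a $\mathcal T_2$ exists. For partial representations, $\mathcal T_0$ is an additional input. Unless stated otherwise, auxiliary symbols are allowed on both sides.

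## 4 Our contributions

| Representation | Auxiliary symbols | Membership | Non-emptiness | Worst-case minimal size |
|---|---|---|---|---|
| exact | none [1] | NLogSpace-complete | NLogSpace-complete | polynomial |
| exact | one side | in ExpTime | in ExpTime | polynomial |
| exact | both sides | in ExpTime | **2ExpTime-complete** | $2^{\Theta(n)}$ |
| partial | both sides | in ExpTime | **undecidable** | no computable bound |

*Figure 1: The known case and the results of this paper.*

The main results are in the last two rows of Figure 1. Their lower bounds use a single fixed mapping $\mathcal M_*$. It has no disjointness assertions and, apart from eight inclusions between concept names, only renames symbols.

Besides [1, 2], the closest work is that of Botoeva, Kontchakov, Ryzhikov, Wolter and Zakharyaschev [5] on query entailment between *given* KBs. That problem is ExpTime-complete for DL-Lite$_R$ and reaches 2ExpTime for more expressive Horn logics. Our membership bound is an easy consequence of their theorem, whereas our main results concern a TBox that has to be found. Fresh target symbols and sound approximations also appear in [4], but there the mapping may be rewritten as well.

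We use several known ideas:

- Edges that carry roles in both directions, and so let a homomorphism walk back through a canonical model, come from the lower bounds of [11, 1, 5].
- Cores are a standard tool in data exchange [9].
- Our game is a variant of Chlebus's tiling games [8]. Checking a computation by popping it off a stack is familiar from alternating pushdown automata [7].
- The undecidability proof follows the pattern of classical arguments on regular separability of context-free languages [10].

## 5 Computing UCQ-representations

Checking a candidate reduces to polynomially many comparisons of KBs.

**Proposition 5.1.** *The membership problems for UCQ-representations and partial UCQ-representations are in ExpTime.*

### 5.1 The size of representations

The lower bounds start from the following situation.

**Example 5.2.** Suppose that the mapping contains $A\sqsubseteq P$, $A\sqsubseteq F$ and $A_0\sqsubseteq P$, and that nothing may be inferred from $F$ in the target. Suppose also that the source TBox generates a tree $S$ from $A$ and a tree $U$ from $A_0$. A representation has to regenerate $S$ from $P$. Since $A_0$ is also mapped to $P$, whatever $P$ generates must map into $U$.

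Not all of $S$ has to be regenerated. A branch that can be folded back along $S$ to the root may use the fact $F$, which the mapping supplies there for free. If the root of $U$ lacks $F$, it may be unsound to generate that branch. The target TBox must then know which branches can be folded, and this can depend on a long stretch of the path leading to them.

**Theorem 5.3.**

1. *If $\mathcal T_1$ has a UCQ-representation under $\mathcal M$, then it has one of size $2^{O(n)}$, where $n$ is the size of $\mathcal T_1$ and $\mathcal M$.*
2. *For every $n\ge1$ there is a source TBox of size $O(n)$, without disjointness assertions, that has UCQ-representations under $\mathcal M_*$, all of which contain at least $2^{n-1}$ role names.*

For the upper bound, we show that the part of a canonical model connected to the constants has a rigid core with at most exponentially many subtrees. This core embeds into the model generated by any representation. The lower bound needs auxiliary symbols on both sides:

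**Proposition 5.4.** *Suppose that $\mathcal T_1$ is over $\Sigma_1$, or that representations are required to be over $\Sigma_2$. If a UCQ-representation exists, then one of polynomial size exists. Non-emptiness is then in ExpTime.*

### 5.2 The non-emptiness problem

**Theorem 5.5.** *With auxiliary symbols on both sides, the non-emptiness problem for UCQ-representations is 2ExpTime-complete. Hardness holds for the fixed mapping $\mathcal M_*$ and source TBoxes without disjointness assertions.*

In the reduction, $U$ is a tree of stacks of tiles, and $S$ is the tree of moves of a player who tries to refute a tiling of exponential width $N$. This player may pop tiles and object that two of them do not fit vertically. A source TBox of polynomial size cannot count to $N$ along a branch, so $S$ contains objections at all distances. We arrange that an objection can be folded away exactly when its distance is not a multiple of $N$. The remaining objections fit into $U$ exactly when the other player wins.

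## 6 Computing partial UCQ-representations

For a partial representation, the generated tree only has to lie *between* given trees, and no core determines it. A tree can serve as a finite-state device that decides which of two counters was mishandled in a purported run of a counter machine.

**Theorem 6.1.** *With auxiliary symbols on both sides, the non-emptiness problem for partial UCQ-representations is recursively enumerable but undecidable. No computable function of the input size bounds the size of a smallest partial UCQ-representation. Both negative statements hold for the fixed mapping $\mathcal M_*$ and source TBoxes without disjointness assertions.*

## 7 Conclusions

The tractability of UCQ-representability in DL-Lite$_R$ depends on the signature convention of [1]. Dropping it on both sides raises the complexity from NLogSpace to 2ExpTime, and relaxing completeness as well destroys decidability.

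We have not determined the exact complexity of the two one-sided cases. Also, our lower bounds use auxiliary symbols recursively, so they do not cover TBoxes whose auxiliary symbols only encode qualified existential restrictions.

## A Definitions and Preliminary Results

### A.1 Trees

*Trees* are rooted, finitely branching and possibly infinite. Nodes are labeled by sets of concept names, and edges by sets of basic roles. We read a tree as an interpretation: a role $R$ on the edge from $u$ to its child $v$ means $R(u,v)$, so $R^-$ on that edge means $R(v,u)$. We call $y$ an *$R$-successor* of $x$ if $R(x,y)$ holds. Thus a successor may be the parent.

Homomorphisms preserve concept names, roles and constants. A tree $D$ *holds at* an element $x$ if some homomorphism sends its root to $x$. We write $D\to D'$ if $D$ holds at the root of $D'$. Endomorphisms of trees fix the root. To *attach* $D$ at $u$ is to add a fresh copy of $D$ whose root is identified with $u$.

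A tree is *regular* if it is the unfolding of a finite labeled multigraph from a vertex $v_0$. Regular trees are always given by such graphs. For a basic concept $B$, we let $B\sqsubseteq D$ abbreviate the following axioms, in which all symbols $H_v,H_e$ are fresh:

- $B\sqsubseteq H_{v_0}$;
- $H_v\sqsubseteq A$, for every concept name $A$ in the label of a vertex $v$;
- $H_v\sqsubseteq\exists H_e$ and $\exists H_e^-\sqsubseteq H_{v'}$, for every edge $e$ from $v$ to $v'$, and $H_e\sqsubseteq R$ for every $R$ in the label of $e$.

These axioms have the following property.

**(G)** An interpretation expands to a model of $B\sqsubseteq D$ iff $D$ holds at every element of $B$.

Indeed, in a model the homomorphisms can be built top-down. Conversely, one interprets the fresh symbols by the images of the homomorphisms.

### A.2 Canonical models

Write $\mathcal T\vdash E\sqsubseteq E'$ if the inclusion follows from the positive inclusions of $\mathcal T$ by reflexivity, transitivity, and the passage from $R\sqsubseteq R'$ to $R^-\sqsubseteq R'^-$ and $\exists R\sqsubseteq\exists R'$.

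The tree $\mathsf{tr}_{\mathcal T}(B)$ is defined as follows. Its root is labeled by the concept names $A$ with $\mathcal T\vdash B\sqsubseteq A$. For each $R$ with $\mathcal T\vdash B\sqsubseteq\exists R$, the root has a child *of type $R$*, with edge label $\{R'\mid\mathcal T\vdash R\sqsubseteq R'\}$ and subtree $\mathsf{tr}_{\mathcal T}(\exists R^-)$.

The *canonical model* $\mathsf{can}(\mathcal T,\mathcal A)$ is built on the constants. For each $B(a)\in\mathcal A$, attach $\mathsf{tr}_{\mathcal T}(B)$ at $a$. For each $R(a,b)\in\mathcal A$, add all $R'(a,b)$ with $\mathcal T\vdash R\sqsubseteq R'$, and attach $\mathsf{tr}_{\mathcal T}(\exists R)$ at $a$ and $\mathsf{tr}_{\mathcal T}(\exists R^-)$ at $b$. Elements other than constants are *nulls*. This is an oblivious version of the usual chase, and the following facts are standard [6, 11].

**(C1)** $\mathsf{can}(\mathcal T,\mathcal A)$ satisfies $\mathcal A$ and the positive inclusions of $\mathcal T$, and it maps into every model of the KB. The KB is consistent iff its canonical model violates no disjointness assertion. Every violation is caused by at most two assertions of $\mathcal A$.

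**(C2)** For consistent KBs, $\mathit{cert}(q,\mathcal K)\subseteq\mathit{cert}(q,\mathcal K')$ holds for all UCQs over $\Sigma$ iff every finite part of the $\Sigma$-reduct of $\mathsf{can}(\mathcal K)$ maps into $\mathsf{can}(\mathcal K')$. By König's lemma, the entire part of the reduct that is connected to the constants then maps into $\mathsf{can}(\mathcal K')$.

**(C3)** A consistent KB entails no atom about a fresh constant. So a KB that entails all UCQs over $\Sigma_2$ is inconsistent.

We may assume that source ABoxes contain only *atomic* assertions, that is, assertions about concept and role names. Indeed, $\exists R(a)$ can be replaced by $R(a,b)$, where $b$ does not occur in the ABox, the query or the answer.

Let $\mathcal M(\mathcal A)$ be the set of assertions $B(a)$ and $R(a,b)$ over $\Sigma_2$ that follow from $\mathcal A$ by the positive inclusions of $\mathcal T_{12}$. For a target TBox $\mathcal T_2$, adding the facts of $\mathcal A$ to $\mathsf{can}(\mathcal T_2,\mathcal M(\mathcal A))$ gives a structure that satisfies all positive inclusions of $\mathcal T_2\cup\mathcal T_{12}$. It also maps into every model of $\langle\mathcal T_2\cup\mathcal T_{12},\mathcal A\rangle$. We may therefore use it in place of the canonical model of that KB.

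**Lemma A.1.** *$\mathcal T\le\mathcal T'$ holds iff both of the following hold.*

1. *Every $\mathcal T_1$-consistent source ABox with at most two assertions that is inconsistent with $\mathcal T\cup\mathcal T_{12}$ is inconsistent with $\mathcal T'\cup\mathcal T_{12}$.*
2. *For every atomic source assertion $\alpha$ that is consistent with $\mathcal T_1$ and with $\mathcal T'\cup\mathcal T_{12}$, every finite part of the $\Sigma_2$-reduct of $\mathsf{can}(\mathcal T\cup\mathcal T_{12},\{\alpha\})$ maps into $\mathsf{can}(\mathcal T'\cup\mathcal T_{12},\{\alpha\})$.*

*Proof.* Necessity follows from (C2) and (C3). For sufficiency, let $\mathcal A$ be consistent with $\mathcal T_1$. We may assume that it is consistent with $\mathcal T'\cup\mathcal T_{12}$. By condition 1 and (C1), it is consistent with $\mathcal T\cup\mathcal T_{12}$. The homomorphisms for its single assertions agree on the constants, so they combine, and (C2) applies. ∎

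### A.3 The mapping used in the lower bounds

Let $\Omega$ be the fixed finite signature of all names that label trees in B.3, B.5 and C. It contains a concept name $F$. The mapping $\mathcal M_*$ has signatures
$$\Sigma_1=\{\hat s\mid s\in\Omega\}\cup\{A,A_0,A_1,A_2\},\qquad \Sigma_2=\Omega\cup\{P,Q\},$$
where the additional symbols are concept names. Its inclusions are
$$\hat s\sqsubseteq s\ \ (s\in\Omega),\qquad A\sqsubseteq P,\quad A\sqsubseteq F,\qquad A_i\sqsubseteq P,\quad A_i\sqsubseteq Q\ \ (i=0,1,2).$$

In the lower bounds, trees are over $\Omega$ and have non-empty edge labels. We write $\hat D$ for the source copy of $D$, and $D^F$ for $D$ with $F$ added to its root.

The *sink* is the two-node tree in which both nodes carry all concept names of $\Omega$ and the edge carries all basic roles over $\Omega$. Every tree holds at its root. For a role name $R$, an *$R$-escape* at $u$ is a child of $u$ that is the root of a sink, with an edge labeled by $R$ and by the inverses of all role names of $\Omega$. Thus $R$ is the only role name leading from $u$ to the escape. Any subtree entered by an edge whose only role name is $R$ can be mapped into it.

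For regular trees $S,U,U_0,U_1,U_2$, where the root of $S$ carries $F$, define
$$\begin{aligned}\mathcal T(S)&=\{A\sqsubseteq\hat S\},\\ \mathcal T(S,U)&=\mathcal T(S)\cup\{A_i\sqsubseteq\hat U\mid i\le2\},\\ \mathcal T(S,U_0,U_1,U_2)&=\mathcal T(S)\cup\{A\sqsubseteq\widehat{\mathrm{sink}}\}\cup\{A_i\sqsubseteq\hat U_i\mid i\le2\}.\end{aligned}$$
For a target TBox $\mathcal T_2$, let $X(\mathcal T_2)$ be the connected component of the root in the $\Omega$-reduct of $\mathsf{tr}_{\mathcal T_2}(P)$.

**Lemma A.2.** *The following hold under $\mathcal M_*$.*

1. *If $\mathcal T_2$ is a partial UCQ-representation of $(\mathcal T(S),\mathcal T(S,U_0,U_1,U_2))$, then $X=X(\mathcal T_2)$ satisfies $S\to X^F$ and $X\to U_i$ for all $i$. Conversely, if a regular tree $X$ satisfies these conditions, then $\{P\sqsubseteq X\}$ is such a partial representation.*
2. *If $\mathcal T_2$ is a UCQ-representation of $\mathcal T(S,U)$, then $X=X(\mathcal T_2)$ satisfies $S\to X^F\to S$ and $X\to U$. Conversely, if a regular tree $X$ satisfies these conditions, then $\{P\sqsubseteq X,\ Q\sqsubseteq U\}$ is such a representation.*

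*Proof.* By (G), the source side yields the following $\Sigma_2$-reducts, up to homomorphic equivalence.

- An assertion about $\hat s$ yields only its renamed copy.
- $A(a)$ yields $P(a)$ and $S$ at $a$. Under $\mathcal T(S,U_0,U_1,U_2)$ it also yields a sink at $a$.
- $A_i(a)$ yields $P(a)$, $Q(a)$ and, except under $\mathcal T(S)$, the tree $U_i$ (respectively $U$) at $a$.

The converse statements follow by comparing the two sides on each assertion and applying Lemma A.1.

Now let $\mathcal T_2$ be given. All source KBs here are consistent, so by (C3) the target KBs are too. Soundness for $\hat F(a)$ shows that the $\Omega$-reduct of $\mathsf{tr}_{\mathcal T_2}(F)$ has no role facts and only $F$ at its root. Hence, for $A(a)$, the component of $a$ in the $\Omega$-reduct on the target side is exactly $X^F$. For $A_i(a)$, that component contains $X$. The required homomorphisms come from (C2). ∎

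## B Proofs in Section 5

### B.1 Proof of Proposition 5.1

We use the following theorem of [5]: given DL-Lite$_R$ KBs $\mathcal K,\mathcal K'$ and a signature $\Sigma$, one can decide in exponential time whether every certain answer to a conjunctive query over $\Sigma$ for $\mathcal K$ is also one for $\mathcal K'$.

Up to renaming constants, Lemma A.1 involves polynomially many ABoxes. Condition 1 consists of consistency tests, which take polynomial time [6]. By (C2), condition 2 is decided by the cited theorem, applied after deleting the disjointness assertions. ∎

### B.2 Proof of Theorem 5.3(1)

Let $\mathcal T_2$ be a UCQ-representation. Let $\mathcal T^0$ be the set of all positive inclusions and disjointness assertions over $\Sigma_2$ that it entails. Call $B\sqsubseteq D$ *supported* if $B$ and the regular tree $D$ are over $\Sigma_2$, and every truncation of $D$ to finite depth holds at the root of $\mathsf{tr}_{\mathcal T_2}(B)$. Empty edge labels are allowed here.

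**Lemma B.1.** *Let $\mathcal T'$ consist of $\mathcal T^0$ and finitely many supported inclusions. Then $\mathcal T'\le\mathcal T_2$. Moreover, every source ABox inconsistent with $\mathcal T_2\cup\mathcal T_{12}$ is inconsistent with $\mathcal T'\cup\mathcal T_{12}$.*

*Proof.* Take a model of $\langle\mathcal T_2\cup\mathcal T_{12},\mathcal A\rangle$ that falsifies a given answer, and pass to an $\omega$-saturated elementary extension. If $B\sqsubseteq D$ is supported, all truncations of $D$ hold at every element of $B$. By saturation, so does $D$. By (G), the model expands to a model of $\mathcal T'$. This proves the first claim.

For the second, $\mathsf{can}(\mathcal T_2,\mathcal M(\mathcal A))$ together with $\mathcal A$ violates a disjointness assertion. If the violation involves a null, it lies in one tree $\mathsf{tr}_{\mathcal T_2}(B)$ with $B(c)\in\mathcal M(\mathcal A)$. Then $B\sqsubseteq\neg B$ belongs to $\mathcal T^0$.

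Otherwise it involves only constants. Every fact $E'(\bar c)$ about constants in $\mathsf{can}(\mathcal T_2,\mathcal M(\mathcal A))$ comes from some $E(\bar c)\in\mathcal M(\mathcal A)$ with $\mathcal T_2\vdash E\sqsubseteq E'$. If the violated assertion is in $\mathcal T_2$, then $\mathcal T^0$ makes the two originating concepts or roles disjoint. If it is in $\mathcal T_{12}$, then $\mathcal T^0$ derives the offending target fact. ∎

Let $\alpha$ be an atomic source assertion with pairwise distinct constants that is consistent with $\mathcal T_1\cup\mathcal T_{12}$. Let $S_\alpha$ and $X_\alpha$ be the $\Sigma_2$-reducts of $\mathsf{can}(\mathcal T_1\cup\mathcal T_{12},\{\alpha\})$ and $\mathsf{can}(\mathcal T_2,\mathcal M(\{\alpha\}))$, respectively. Two elements are *neighbors* if a role of $\Sigma_2$ connects them. Let $S^\circ$ and $X^\circ$ be the parts connected to the constants of $\alpha$.

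Let $m$ be the number of basic roles over the symbols of $\mathcal T_1$ and $\mathcal M$. Let $D_R$ be the root component of the $\Sigma_2$-reduct of $\mathsf{tr}_{\mathcal T_1\cup\mathcal T_{12}}(\exists R^-)$. It is the subtree of $S^\circ$ at any null of type $R$.

**Lemma B.2.** *$S^\circ$ has a substructure $C$, containing the constants and closed under parents, such that:*

1. *there is a homomorphism $h:S^\circ\to C$ that is the identity on $C$;*
2. *the identity is the only endomorphism of $C$;*
3. *up to isomorphism, $C$ has at most $m2^m$ subtrees rooted at nulls.*

*Proof.* For neighbors $v,v'$ of $u$, put $v\preceq_u v'$ if some endomorphism of $S^\circ$ fixes $u$ and sends $v$ to $v'$. This is a preorder on a finite set. A neighbor of $u$ is *outer* if it is not a child of $u$.

Fix an order on types. From each maximal equivalence class of $\preceq_u$ that has no outer member, *keep* the child of least type. Then:

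- every neighbor is below an outer neighbor or a kept child;
- a kept child is below no outer neighbor and no other kept child.

Let $C$ consist of the constants and the nodes reached from them through kept children.

(1) Let $h$ be the identity on $C$. Extend it top-down, maintaining that some endomorphism $\varphi$ of $S^\circ$ sends $x$ to $h(x)\in C$. Let $x'\notin C$ be a child of $x$, and put $u=h(x)$. The neighbor $\varphi(x')$ of $u$ is below an outer neighbor or a kept child $v'$, and $v'\in C$. By composition, some endomorphism sends $(x,x')$ to $(u,v')$. Setting $h(x')=v'$ preserves the labels and the invariant.

(2) Let $\psi$ be an endomorphism of $C$. It fixes the constants. If it fixes $u$ and $v$ is a kept child of $u$, then $\psi\circ h$ witnesses $v\preceq_u\psi(v)$. Since $\psi(v)$ is outer or kept, $\psi(v)=v$.

(3) Let $\sigma(x)$ be the set of $R$ such that $D_R$ holds at $x$ in $S^\circ$. For a child $v$ of $u$ of type $R$, we have $v\preceq_u v'$ iff $R\in\sigma(v')$ and every basic role from $u$ to $v$ also leads from $u$ to $v'$. For the "if" direction, use the identity outside the subtree of $v$.

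Whether a child is kept depends only on comparisons with a child on the left. Indeed, the class of $v$ qualifies iff $v$ is below no outer neighbor and is strictly below no child.

Now let $u_1,u_2$ be nulls of the same type whose parents have the same $\sigma$. We claim that corresponding nodes of their subtrees have the same $\sigma$. Given a homomorphism from $D_R$ that starts in the subtree of $u_1$, copy it to the subtree of $u_2$ until a branch first reaches the parent of $u_1$. The type of the node mapped there belongs to $\sigma$ of both parents, so the copy can be completed from the parent of $u_2$.

Hence the subtree of $C$ at a null is determined by its type and by $\sigma$ of its parent. ∎

We now build a small representation $\mathcal T'$. Start with $\mathcal T^0$, and treat each $\alpha$ up to renaming. By (C2), there are homomorphisms $f:S^\circ\to X^\circ$ and $g:X^\circ\to S^\circ$. By Lemma B.2, $h\circ g\circ f$ is the identity on $C$. So $f$ is injective on $C$ and sends its nulls to nulls.

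*Branches of $C$.* Let $D$ consist of a constant $c$, taken as an unlabeled root, one kept child of $c$, and the subtree of $C$ at that child. Its nulls are connected, so $f$ sends them into a single tree $\mathsf{tr}_{\mathcal T_2}(B)$ with $B(c)\in\mathcal M(\{\alpha\})$. Thus $B\sqsubseteq D$ is supported, and we add it.

*Other components.* Every component of $S_\alpha$ consisting of nulls is a copy of some $D_R$. Each truncation of this $D_R$ maps into $X_\alpha$. Being connected, it maps into $X^\circ$ or into one tree $\mathsf{tr}_{\mathcal T_2}(B)$ with $B(c)\in\mathcal M(\{\alpha\})$. One of these finitely many alternatives holds for infinitely many truncations, and hence for all.

If that alternative is $X^\circ$, the truncations map into $C$ through $h\circ g$, and we add nothing. Otherwise we add the supported inclusion $B\sqsubseteq D$, where $D$ has an unlabeled root joined to $D_R$ by an edge with empty label.

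We have added polynomially many inclusions, each of size $2^{O(n)}$ by Lemma B.2(3). Lemma B.1 gives $\mathcal T'\le\mathcal T_2\le\mathcal T_1$.

For $\mathcal T_1\le\mathcal T'$, we apply Lemma A.1. Its first condition follows from (C3) and Lemma B.1. For the second, consider any model of $\langle\mathcal T'\cup\mathcal T_{12},\{\alpha\}\rangle$. The facts of $S_\alpha$ about constants hold in it, because they hold in $X_\alpha$ and so follow by $\mathcal T^0$. The added inclusions then ensure that $C$, and with it every finite part of $S_\alpha$, maps into the model. Assertions $R(a,a)$ are covered by interpreting both constants of $R(a,b)$ alike. ∎

### B.3 Proof of Theorem 5.3(2)

We use role names $s_0,s_1,\mathsf{down},\mathsf{check}$. Let $W$ be the tree of binary words. The edge from $u$ to $u\beta$ carries $s_\beta$ and $\mathsf{down}^-$, and also $\mathsf{check}^-$ if $\beta=1$. All non-empty words carry $F$, and the root has a $\mathsf{down}$-escape. Let $U$ be $W$ with a $\mathsf{check}$-escape at every word ending in $0$.

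Let $K$ be the infinite path whose edges spell $\mathsf{down}^n\,\mathsf{check}\,\mathsf{down}^\omega$, with $F$ at all nodes after the $\mathsf{check}$-edge. Let $S$ be $W^F$ with $K$ attached at every word of length greater than $n$. Call such a word $u$ *needed* if its letter at position $|u|-n$ is $0$. The TBox $\mathcal T(S,U)$ has size $O(n)$. We make three observations.

- If $u$ is needed, then $K$ holds at $u$ in $U$, through a $\mathsf{check}$-escape.
- If $u$ is not needed, then $K$ holds at $u$ in $W^F$. It fails at $u$ in $U$, where its image is forced to pass through the root, which lacks $F$.
- Every endomorphism of $S$ fixes all words, because $s_\beta$-successors of words are unique. It also fixes the copy of $K$ at a needed word. Indeed, an image that starts with a step to the parent is, after $n$ steps, either at a word ending in $0$ or fewer than $n$ steps into another copy of $K$. Neither node has a $\mathsf{check}$-successor.

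Let $Y$ be $W$ with $K$ attached at the needed words only. Then $Y$ is regular, $S\to Y^F\to S$, and $Y\to U$. By Lemma A.2, a representation exists.

Let $\mathcal T_2$ be any representation, and let $X=X(\mathcal T_2)$. Lemma A.2 gives $f:S\to X^F$, $g:X^F\to S$ and $h:X\to U$. By the third observation, $g\circ f$ fixes the words and the needed copies of $K$. So $f$ is injective on this part of $S$, and therefore sends children to children there.

Suppose that $u\ne v$ are words of length $n$ and that $f(u)$ and $f(v)$ have the same type. Then their subtrees in $X$ are isomorphic. Without loss of generality, $u$ has $0$ and $v$ has $1$ at some position $i$. The word $u0^i$ is needed. So a path of $i$ edges $s_0$ followed by $K$ holds at $f(u)$ within its subtree, and hence also at $f(v)$. Since $h(f(v))=v$, the tree $K$ holds at $v0^i$ in $U$. This contradicts the second observation.

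There are thus at least $2^n$ types, and so at least $2^{n-1}$ role names in $\mathcal T_2$. ∎

### B.4 Proof of Proposition 5.4

Every TBox over $\Sigma_2$ has polynomial size. So let $\mathcal T_1$ be over $\Sigma_1$, and keep the notation of B.2.

For each $\alpha$ and each child $v$ of a constant $c$ in $\mathsf{can}(\mathcal T_1\cup\mathcal T_{12},\{\alpha\})$, form a finite tree $L_v$. It consists of an unlabeled root, the edge to $v$ and the node $v$, with labels restricted to $\Sigma_2$. In addition, $v$ gets an unlabeled $R$-leaf for every basic role $R$ over $\Sigma_2$ such that $v$ satisfies $\exists R$.

The tree $L_v$ holds at $c$ in $S_\alpha$, and hence in $X_\alpha$. If $v$ is mapped to a constant, then $L_v$ at $c$ follows from $\mathcal M(\{\alpha\})$ and $\mathcal T^0$. Otherwise $v$ is mapped to a null of some $\mathsf{tr}_{\mathcal T_2}(B)$ with $B(c')\in\mathcal M(\{\alpha\})$, where $c'=c$ unless the first edge of $L_v$ has empty label. Then $B\sqsubseteq L_v$ is supported.

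Let $\mathcal T'$ consist of $\mathcal T^0$ and these inclusions. It has polynomial size. Together with $\mathcal M(\{\alpha\})$, it entails each $L_v$ at its constant, as well as all $\Sigma_2$-assertions about constants that hold in $S_\alpha$.

By Lemmas A.1 and B.1, it remains to map $S_\alpha$ into any model of $\langle\mathcal T',\mathcal M(\{\alpha\})\rangle$. We proceed top-down, preserving edges and all basic concepts over $\Sigma_2$. The constants and their children have just been handled. Suppose that a null $v$ of type $R$ and its parent $u$ are mapped.

- If $R$ is over $\Sigma_1$, then $R(a,b)$ is consistent with $\mathcal T_1\cup\mathcal T_{12}$, and the images of $u,v$ satisfy $\mathcal M(\{R(a,b)\})$. The children of $v$ are copies of those of $b$ in the canonical model for $R(a,b)$, so they can be mapped.
- If $R$ is over $\Sigma_2$, the subtree of $v$ is a path without concept names whose edges alternate between $R^-$ and $R$. It folds onto the edge $(u,v)$.

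In both cases of the proposition, one can try all candidates of polynomial size using Proposition 5.1. ∎

### B.5 Proof of Theorem 5.5

For the upper bound, enumerate the target TBoxes of the size given by Theorem 5.3(1), up to renaming auxiliary symbols. There are doubly exponentially many, and Proposition 5.1 tests each in doubly exponential time. We turn to the lower bound.

#### A tiling game

A *tiling system* consists of a finite set $\Theta$ of tiles, a function $e:\Theta\to\{0,1\}$, and relations $H_0,H_1,V\subseteq\Theta^2$. Tiles with $e(t)=1$ are *end tiles*. An *instance* is a word $w\in\Theta^+$ together with a number $n\ge1$ in unary. Let $p_1,\dots,p_n$ be the first $n$ primes, and let $N=p_1\cdots p_n\ge2^n$.

In round $i=1,2,\dots$, Spoiler announces a bit $\beta_i$, and Builder answers with a tile $t_i$ subject to these rules:

- **(R1)** $t_i=w_i$ if $i\le|w|$, and $(t_{i-1},t_i)\in H_{\beta_i}$ otherwise;
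- **(R2)** $e(t_i)=1$ iff $N\mid i$;
- **(R3)** $(t_{i-N},t_i)\in V$ if $i>N$.

Builder wins if she has a strategy to continue forever.

**Lemma B.3.** *For some fixed tiling system, deciding whether Builder wins an instance is 2ExpTime-hard.*

*Proof.* By [7], some alternating one-tape machine decides a 2ExpTime-complete language in space $2^n$, where $n$ is polynomial in the length of the non-empty input $x$ and $2^n\ge|x|+2$. We may assume the following. All computations reach an accepting or a rejecting configuration, which then repeats. Every configuration has a $0$-successor and a $1$-successor. The first step is deterministic, and afterwards universal and existential steps alternate.

Write configurations as rows of $N$ cells, with the state recorded in the scanned cell. A cell of the $\beta$-successor is a function $\mathit{next}_\beta(\ell,c,r)$ of the old cell $c$ and its neighbors, where $\#$ stands for a missing neighbor.

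A tile is a tuple $(\ell,c,r,\beta,s)$ in which $c$ does not contain the rejecting state and $s\in\{\mathrm{first},\forall,\exists\}$. It is an end tile iff $r=\#$. The relation $H_\gamma$ allows two kinds of steps.

- A non-end tile $(\ell,c,r,\beta,s)$ may be followed by any tile $(c,r,r',\beta,s)$, provided that $r$ is blank if $s=\mathrm{first}$ and $c$ is blank.
- An end tile may be followed by any tile $(\#,c',r',\beta',s')$ in which $s'$ is the kind of the next step, provided that $\beta'=\gamma$ if $s'=\forall$.

The relation $V$ requires the center of the later tile to be $\mathit{next}_\beta(\ell,c,r)$ of the earlier one. The word $w$ consists of the first $|x|+1$ tiles of the initial configuration, with $\beta=0$.

The rows of a play are then successive configurations. Spoiler picks the successor in universal rows, and Builder picks it in existential rows. She can continue forever iff she can avoid rejection, that is, iff $x$ is accepted. ∎

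Fix this tiling system. We use the concept names $F,E_0,E_1$ and the role names
$$\mathsf{push}_0,\ \mathsf{push}_1,\ \mathsf{pop}_t,\ \mathsf{mark}_t\ (t\in\Theta),\ \mathsf{up}_0,\ \mathsf{up}_1,\ \mathsf{down},\ \mathsf{back},\ \mathsf{guard},\ \mathsf{test},\ \mathsf{arg}.$$
They do not depend on the instance.

#### Gadgets

A tree is *directed* if each edge label is a single role name. Let $D_1,\dots,D_l$ be directed trees with $D_i\not\to D_j$ for $i\ne j$, and let $R\in\{\mathsf{guard},\mathsf{test}\}$. The directed tree $\mathrm{Or}_R(D_1,\dots,D_l)$ has an $R$-edge from its root to a *middle node*, and $\mathsf{arg}$-edges from there to copies of all $D_j$.

Its *helpers* at a node $u$ are $l$ children of $u$, each with edge label $\{R,\mathsf{arg}^-\}$. The $i$-th helper has $\mathsf{arg}$-edges to copies of all $D_j$ with $j\ne i$.

**Lemma B.4.** *Suppose that $u$ has these helpers. Then $\mathrm{Or}_R(D_1,\dots,D_l)$ can be mapped with its root at $u$ and its middle node at a helper iff some $D_i$ holds at $u$.*

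*Proof.* The $\mathsf{arg}$-successors of the $i$-th helper are $u$ and the roots of the $D_j$ with $j\ne i$. So the middle node can be mapped there iff $D_i$ holds at one of these nodes. No role name leads out of a copy of $D_j$, and $D_i\not\to D_j$. This leaves only $u$. ∎

For $J\subseteq\mathbb N$, let $\mathrm{Path}(R,J)$ be the infinite $R$-path $x_0,x_1,\dots$ in which $x_j$ carries $F$ iff $j\in J$. Let $\sqcap$ glue trees at their roots, reading a concept name as a one-node tree. Define
$$G_0=E_1\sqcap\mathrm{Path}(\mathsf{down},\mathbb N\setminus p_1\mathbb N)\sqcap\dots\sqcap\mathrm{Path}(\mathsf{down},\mathbb N\setminus p_n\mathbb N),$$
$$G_i=E_0\sqcap\mathrm{Path}(\mathsf{down},p_i\mathbb N)\quad(1\le i\le n),\qquad \mathrm{Guard}=\mathrm{Or}_{\mathsf{guard}}(G_0,\dots,G_n).$$

Let $\mathrm{Ret}$ be the unfolding from $\rho_0$ of the following graph. It has $\mathsf{up}_0$-loops at $\rho_0$ and $\rho_1$, $\mathsf{up}_1$-edges from $\rho_0$ to $\rho_1$ and from $\rho_1$ to $\rho_2$, and a $\mathsf{down}$-loop at $\rho_2$. Copies of $\rho_2$ carry $F$, and Guard is attached at all copies of $\rho_0$ and $\rho_1$. Finally, let
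$$K_i=\mathrm{Ret}\sqcap\mathrm{Path}(\mathsf{back},p_i\mathbb N),\qquad \mathrm{Test}=\mathrm{Or}_{\mathsf{test}}(K_1,\dots,K_n).$$
Both families are pairwise incomparable. The tree $G_0$ is distinguished by its root label, and the other trees by their primes.

#### The tree $U$

A *stack* is a word $t_1\cdots t_k$ over $\Theta$ with $t_i=w_i$ for $i\le\min(k,|w|)$. Its *top* is $t_k$. The tree $U$ is built on the stacks. The edge from $u$ to $ut$ carries:

- $\mathsf{down}^-$;
- $\mathsf{push}_\beta$, for every $\beta$ for which (R1) permits $t$ after $u$;
- if $u$ is non-empty with top $t'$, the roles $\mathsf{up}_{e(t')}$, $\mathsf{back}$, $\mathsf{pop}_{t'}^-$ and $\mathsf{mark}_{t'}^-$.

Thus a pop names the tile that it uncovers. The root is unlabeled and has a $\mathsf{down}$-escape. Every non-empty stack $t_1\cdots t_k$ has:

- the concept names $F$ and $E_{e(t_k)}$;
- the helpers of Guard and of Test;
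- escapes for $\mathsf{up}_{1-e(t_k)}$ and for $\mathsf{back}$;
- escapes for $\mathsf{pop}_t$ and $\mathsf{mark}_t$, for all $t\ne t_{k-1}$ (for all $t$ if $k=1$).

**Lemma B.5.** *Let $u=t_1\cdots t_k$ be a non-empty stack of $U$.*

1. *Guard holds at $u$ iff $t_k$ obeys (R2) at position $k$.*
2. *Test does not hold at $u$.*

*Proof.* (1) A $\mathsf{down}$-path from $u$ is forced to reach the root after $k$ steps. The root is the only node on the way without $F$, and the path can escape from it. So $\mathrm{Path}(\mathsf{down},J)$ holds at $u$ iff $k\notin J$.

Hence $G_0$ holds at $u$ iff $e(t_k)=1$ and $N\mid k$. Some other $G_i$ holds iff $e(t_k)=0$ and $N\nmid k$. The helpers of Guard are the only $\mathsf{guard}$-successors of $u$, so Lemma B.4 gives the claim.

(2) By Lemma B.4, it suffices to show that Ret fails at $u$. Suppose that it has a homomorphism at $u$. We follow one branch of Ret. At a copy of $\rho_0$ or $\rho_1$ whose image is a stack with top $t$, take the $\mathsf{up}_{e(t)}$-child. There is no escape for this role, so the child is mapped to a stack that is one tile longer.

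Guard holds at the images of the copies of $\rho_0$ and $\rho_1$. By (1), the branch therefore takes an $\mathsf{up}_1$-edge whenever the length is a multiple of $N$. So it reaches a copy of $\rho_2$ that is mapped to a stack. The subtree there is $\mathrm{Path}(\mathsf{down},\mathbb N)$, which holds at no stack. ∎

#### The tree $S$

The *spine* of $S$ is a prefix-closed set of words of role names. *Push nodes* are the words over $\{\mathsf{push}_0,\mathsf{push}_1\}$. A *pop node* is a non-empty push node followed by a non-empty sequence of letters $\mathsf{pop}_t$ or $\mathsf{mark}_t$ such that:

- the first tile named is an end tile;
- at most two of the letters name end tiles;
- at most one letter is a mark, and it precedes the second letter naming an end tile, if there is one.

The *tile* of a pop node is the tile named by its last letter. The node is *marked* if that letter is a mark.

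A *challenge* is a pop node $y$ that contains a mark and two letters naming end tiles, and for which $(t,t')\notin V$, where $t$ is the tile of $y$ and $t'$ is the marked tile. Let $d(y)\ge1$ be the number of letters of $y$ after the mark.

The spine is decorated as follows.

- The edge into a push node carries its last letter and $\mathsf{down}^-$.
- The edge into a pop node with tile $t$ carries its last letter, $\mathsf{up}_{e(t)}^-$ and $\mathsf{back}^-$. This node has an $\mathsf{up}_{1-e(t)}$-escape.
- All unmarked spine nodes, including the root, carry $F$. Marked nodes have a $\mathsf{back}$-escape.
- The root has a $\mathsf{down}$-escape. Guard is attached at every other spine node.
- Every challenge has a copy of Test attached and has the helpers of Test.

Both $S$ and $U$ are unfoldings of graphs computable in polynomial time. A spine vertex remembers the last letter, the number of end tiles named and the marked tile. A stack vertex remembers the last two tiles and the length up to $|w|+1$. The gadgets have graphs of size polynomial in $p_1+\dots+p_n$.

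Let $Y$ be obtained from $S$ by removing $F$ from the root and deleting the copy of Test at every challenge $y$ with $N\nmid d(y)$. This tree is regular. Let $Z\subseteq Y$ consist of the spine, the copies of Guard attached to it, and the remaining copies of Test.

**Lemma B.6.** *We have $S\to Y^F$. Moreover, no endomorphism of $S$ sends a non-root node of $Z$ to the root.*

*Proof.* Let $y$ be a challenge. We first show that Ret holds at $y$ in $Y^F$. The walk from $y$ back to its last push ancestor spells a word in $\mathsf{up}_0^*\,\mathsf{up}_1\,\mathsf{up}_0^*\,\mathsf{up}_1$. Map the corresponding branch of Ret along this walk. At each pop node on the way, send the other $\mathsf{up}$-child into the escape, and send Guard to its local copy. The branch ends in a copy of $\rho_2$. Its $\mathsf{down}$-path follows the push nodes to the root and then escapes. All these nodes carry $F$ in $Y^F$.

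Next, in both $S$ and $Y^F$, a $\mathsf{back}$-path from $y$ is forced to reach the marked node after $d(y)$ steps. That node is the only one on the way without $F$, and the path can escape from it. Hence, in both trees, $K_i$ holds at $y$ iff $p_i\nmid d(y)$.

By Lemma B.4, every deleted copy of Test can therefore be mapped into $Y^F$ through a helper. Together with the identity on the remaining nodes, this gives $S\to Y^F$.

An endomorphism of $S$ fixes the spine, since each spine child is the only successor of its parent for its letter. It fixes the middle node of each Guard attached to the spine, which is the only $\mathsf{guard}$-successor of its parent. If $N\mid d(y)$, it also fixes the middle node of Test at $y$, because Lemma B.4 excludes the helpers. The subtrees at these middle nodes are directed, and no role name leads out of them. So each is mapped into itself. ∎

**Lemma B.7.** *If Builder wins, then $Y\to U$. If $Z\to U$, then Builder wins.*

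*Proof.* Fix a winning strategy. Map each push node to the stack of Builder's answers to its bits. Now consider a pop node whose parent is mapped to a stack $t_1\cdots t_k$. If $k\ge2$ and its tile is $t_{k-1}$, map it to $t_1\cdots t_{k-1}$. Otherwise, map its entire subtree into the escape for its letter.

For spine nodes mapped to stacks, the labels are preserved, and the required escapes and helpers are present in $U$. Guard holds by (R2) and Lemma B.5.

It remains to show that no challenge $y$ with $N\mid d(y)$ is mapped to a stack. Otherwise, the tiles named by $y$ are consecutive tiles $t_j,t_{j-1},\dots,t_i$ of a play. By (R2), $N\mid j$. Only two of them are end tiles, so $i>j-2N$. Thus $d(y)<2N$, which gives $d(y)=N$. But then $(t_i,t_{i+N})\notin V$, contrary to (R3). Hence $Y\to U$.

Conversely, let $h:Z\to U$. All $\mathsf{push}_\beta$-successors of a stack are one-tile extensions permitted by (R1). So $h$ maps push nodes to stacks and defines a strategy obeying (R1). The attached copies of Guard give (R2), by Lemma B.5.

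Suppose that a play of this strategy has $(t_i,t_{i+N})\notin V$. Let $j$ be the least multiple of $N$ with $j\ge i+N$, and continue the play to round $j+1$. Extend the corresponding push node by letters naming $t_j,\dots,t_i$, with the mark at position $i+N$. The end tiles named are at positions $j$ and $j-N$, and $i\le j-N<i+N$. We thus obtain a challenge $y$ with $d(y)=N$.

All tiles are named correctly, so $h(y)=t_1\cdots t_i$. The copy of Test at $y$ belongs to $Z$, so Test holds at this stack. This contradicts Lemma B.5. ∎

We can now finish the reduction. If Builder wins, then $S\to Y^F\to S$ and $Y\to U$. By Lemma A.2, $\mathcal T(S,U)$ has a UCQ-representation under $\mathcal M_*$.

Conversely, a representation gives a tree $X$ with homomorphisms $f:S\to X^F$, $g:X^F\to S$ and $X\to U$. By Lemma B.6 applied to $g\circ f$, the map $f$ sends no non-root node of $Z$ to the root. The root of $Z$ is unlabeled, so $f$ restricts to a homomorphism $Z\to X$. Hence $Z\to U$, and Builder wins. ∎

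## C Proofs in Section 6

### C.1 Proof of Theorem 6.1

By Proposition 5.1, the problem is recursively enumerable, and a computable size bound would make it decidable. So it suffices to prove undecidability.

A *two-counter machine* is a finite control graph whose edges are labeled by operations $\mathsf{inc}_i,\mathsf{dec}_i,\mathsf{zero}_i$ with $i\in\{1,2\}$. The accepting and the rejecting state have no outgoing edges. Every other state has either one edge $\mathsf{inc}_i$ or two edges $\mathsf{dec}_i$ and $\mathsf{zero}_i$. The counters start at $0$. The operation $\mathsf{dec}_i$ is executable iff counter $i$ is positive, and $\mathsf{zero}_i$ iff it is $0$.

A *trace* is the label sequence of a path from the initial state. The unique maximal executable trace is the *run*. Every trace that is not a prefix of the run has a *first error*, on counter 1 or on counter 2.

These machines effectively simulate Turing machines [12]. Hence no decidable set contains all machines whose run accepts and none whose run rejects.

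#### The trees

We use $F$, the roles $\mathsf{down},c_1,c_2,c_3$, and two roles $\iota',\iota''$ for each of the six operations $\iota$. The *code* of a trace replaces each $\iota$ by $\iota'\iota''$. We need two small gadgets at a node $v$, in which all new nodes carry $F$.

- $\mathrm{Fold}_1$ adds two children, with edge labels $\{c_1,c_2^-\}$ and $\{c_3,\mathsf{down}^-\}$.
- $\mathrm{Fold}_2$ adds a child with edge label $\{c_1,\mathsf{down}^-\}$ and, below it, a grandchild with edge label $\{c_2,c_3^-\}$.

In both gadgets, the word $c_1c_2c_3\,\mathsf{down}$ leads from $v$ back to $v$. In the first, $c_2$ undoes $c_1$. In the second, $c_3$ undoes $c_2$.

Let $W$ be the tree of prefixes of codes of traces. Each edge carries its letter and $\mathsf{down}^-$, all non-empty words carry $F$, and the root has a $\mathsf{down}$-escape. A *rejecting node* is the code of a trace that ends in the rejecting state. Let $S$ be $W^F$ with an infinite path attached at every rejecting node. This path spells $c_1c_2c_3\,\mathsf{down}^\omega$ and has $F$ at all its new nodes.

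The tree $U_0$ is defined like $W$, but on all words over the twelve letters $\iota',\iota''$. Every word has both folds. The root of $U_0$ lacks $F$.

For $i=1,2$, the tree $U_i$ tracks counter $i$. It is built in four steps.

1. Take an infinite branch $v_0,v'_0,v_1,v'_1,\dots$ with root $v_0$. Label the edge $(v_j,v'_j)$ by $\{\mathsf{inc}_i',(\mathsf{dec}_i'')^-\}$ and the edge $(v'_j,v_{j+1})$ by $\{\mathsf{inc}_i'',(\mathsf{dec}_i')^-\}$.
2. For each operation $\iota$ on the other counter, give every $v_j$ a leaf with edge label $\{\iota',(\iota'')^-\}$. Give $v_0$ such a leaf for $\mathsf{zero}_i$ as well.
3. Add $\mathsf{down}$ and $\mathsf{down}^-$ to all these edges, and add $F$ to all these nodes.
4. Give $v_0$ escapes for $\mathsf{dec}_i'$ and $\mathsf{down}$, and give every other $v_j$ an escape for $\mathsf{zero}_i'$. Add $\mathrm{Fold}_i$ at every $v_j$.

Reading the code of a trace from the root of $U_i$ leads deterministically to $v_j$, where $j$ is the value of counter $i$, provided that all operations on that counter are executable. Otherwise the walk enters an escape.

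All four trees are regular and computable from the machine. We consider the pair $(\mathcal T(S),\mathcal T(S,U_0,U_1,U_2))$.

**Lemma C.1.** *If the run accepts, the pair has a partial UCQ-representation under $\mathcal M_*$.*

*Proof.* Every trace that ends in the rejecting state has a first error. Let $X$ be $W$ with one fold at each rejecting node: $\mathrm{Fold}_1$ if the first error is on counter 2, and $\mathrm{Fold}_2$ if it is on counter 1.

The tree $X$ is regular. Besides its position in the control graph, a vertex only has to remember either its position in the finite run or the counter of the first error.

We have $S\to X^F$, since each attached path runs through the fold, follows $\mathsf{down}$ to the root and escapes. Clearly $X\to U_0$.

For $i=1,2$, map $W$ into $U_i$ by reading codes. A rejecting node with $\mathrm{Fold}_i$ is mapped either to some $v_j$, which has that fold, or into a sink. A rejecting node with the other fold has an error on counter $i$, so it is mapped into a sink. Hence $X\to U_i$, and Lemma A.2 applies. ∎

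**Lemma C.2.** *If the run rejects, the pair has no partial UCQ-representation under $\mathcal M_*$.*

*Proof.* Otherwise, Lemma A.2 gives a tree $X$ with homomorphisms $f:S\to X^F$ and $h_i:X\to U_i$. Let $L$ be the length of the code of the run. Let $x_0,x_1,\dots$ be the image under $f$ of the branch of $S$ that spells this code followed by $c_1c_2c_3\,\mathsf{down}^\omega$. We claim that the walk $x_0,\dots,x_{L+3}$ never backtracks.

- In $U_0$, the node $h_0(x_j)$ has depth $j$ for all $j\le L+1$. So $x_j\ne x_{j+2}$ for $j<L$.
- The run has no error, so $h_2(x_L)$ is some $v_j$. Then $h_2(x_{L+2})$ is the grandchild in its $\mathrm{Fold}_2$. So $x_L\ne x_{L+2}$.
- Likewise, $h_1(x_{L+1})$ and $h_1(x_{L+3})$ are the two different children in a $\mathrm{Fold}_1$. So $x_{L+1}\ne x_{L+3}$.

Since $X$ is a tree and $x_0$ is its root, $x_{L+3}$ has depth $L+3$. After $L+1$ further steps, the walk is at the node $x_{2L+4}$, which has depth at least $2$. This node carries $F$ in $X^F$ and is not the root, so it carries $F$ in $X$.

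In $U_0$, however, the letters $c_1c_2c_3\,\mathsf{down}$ lead from $h_0(x_L)$ back to $h_0(x_L)$, whichever fold is used. The next $L$ letters $\mathsf{down}$ lead to the root. Thus $h_0(x_{2L+4})$ lacks $F$, a contradiction. ∎

By Lemmas C.1 and C.2, a decision procedure for non-emptiness would separate the accepting machines from the rejecting ones. This proves Theorem 6.1. ∎
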